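\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\AIC}{\textsc{aic}}
\newcommand{\BIC}{\textsc{bic}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pool}{\phi^{\mathrm{pool}}}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}
\begin{document}

\begin{center}
\textbf{\Large An Oracle Inequality for the Success Rate of\\[4pt] Order Selection in Nested Linear Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Which information criterion most often finds the true order of a regression depends on the unknown signal. For $N$ nested models and independent noise coordinates of known law, we combine any $M$ criteria into one. For every signal, its probability of returning exactly the true order, averaged over the $N$ truncations of that signal, is at most $2\sqrt{(\log M)/N}$ below that of the best of the $M$. This rate is optimal in the worst case, and some averaging is unavoidable. Versions hold for short ranges of orders and for an unknown noise law in a family of small entropy. For standard Gaussian noise and stationary random coefficients of finite variance, a single prior asymptotically attains the mean success rate of an oracle who knows the law of the coefficients.
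\end{abstract}

\section{Introduction}

A standard way to compare the \AIC\ \cite{akaike74}, the \BIC\ \cite{schwarz} and their successors is to simulate data and count how often each returns the true model. De Kock and Eggers \cite{dke} did this by fixing a sequence of coefficients, truncating it at every order $S=1,\dots,N$, and plotting the success rate against $S$. The \AIC\ did better than the \BIC\ for weak signals and worse for strong ones. Their own criterion, derived from radial priors on a model space and a noise space, roughly matched the better of the two in both cases. This raises the question whether one criterion can keep up with all its competitors for \emph{every} signal.

Most theory on combining criteria concerns other measures of performance. It shows when consistency can be reconciled with good prediction \cite{yang,erven,ding,zhang}, or it adapts penalties and model weights with estimation error in mind \cite{george,shen,leung}. Consistency does not rank criteria whose success rates are 10\% and 20\%. Closer to our question are the adaptive fence \cite{jiang}, which tunes a constant by a bootstrap proxy for the success rate and is proved to be consistent, and the penalty design of \cite{mariani}, which controls the probability of overfitting. For independent, identically distributed coefficients the order is a change point. There, probabilities of exact location are studied in \cite{hinkley,chan} and asymptotically efficient estimation with unknown distributions in \cite{ritov}. We know of no earlier oracle inequality for the success rate that holds for arbitrary signals and arbitrary criteria.

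The difficulty is that a success cannot be observed, since the true order is unknown. The noise space offers a way round this. If we keep the first $K$ coordinates of the data and replace the others by fresh noise, then for every $K\le S$ we obtain an exact sample of known order $K$, on which any criterion can be tested. The tests with $K>S$ are invalid, and we do not know which they are. We shall see, however, that all of them together contribute at most one success in expectation.

Weighting the criteria by their results in these tests gives our main result, Theorem~\ref{th:main}. When the noise law is known, the mean of the pooled success curve is within $2\sqrt{(\log M)/N}$ of the best of $M$ criteria, with no condition on the signal or the criteria. As in compound decision theory \cite{robbins}, the guarantee concerns an average, and Theorem~\ref{th:lower} shows that it has to.

Section~\ref{sec:set} fixes notation and Section~\ref{sec:noise} introduces the resampling scores. Section~\ref{sec:pool} derives the oracle inequality and the lower bound, and Section~\ref{sec:mis} allows an unknown noise law. Section~\ref{sec:prior} bounds the success lost by using a wrong prior. Section~\ref{sec:res} applies these results to constant penalties and to stationary signals in Gaussian noise, and Section~\ref{sec:dis} discusses their scope.

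\section{Bayesian linear regression}\label{sec:set}

\subsection{Model space and noise space}

Take $N$ observations, standardised by their uncertainties, and $N$ linearly independent basis vectors. The first $K$ vectors span the model space of order $K$, and its orthogonal complement is the noise space. Gram--Schmidt orthonormalisation gives coordinates $z=(z_1,\dots,z_N)$ in which the squared signal and the minimum chi-squared are
\[
F_K^2=\sum_{k\le K}z_k^2,\qquad \chi_K^2=\sum_{k>K}z_k^2 .
\]
Fix a signal with coordinates $\beta\in\R^N$. Its truncation at order $S$ is its projection on the $S$th model space, and the corresponding data are
\begin{equation}\label{gauss}
z_k=\beta_k\,1\{k\le S\}+\varepsilon_k,\qquad \varepsilon_k\ \text{independent }\mathcal N(0,1).
\end{equation}
We call this the \emph{Gaussian model}. The vector $\beta$ may be fixed, or random and independent of the errors.

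Much of our argument needs less. Let $P$, the \emph{signal law}, be any distribution on $\R^N$, and let $q$ be any \emph{noise density} on $\R$. Under $P_S$, the first $S$ coordinates are distributed as under $P$, and the others are independent draws from $q$, independent of the first $S$. Thus $P_0$ is pure noise. We write $E_S$ and $E_P$ for expectations under $P_S$ and $P$, and $\TV$ for total variation distance.

\subsection{Success rates and Bayesian model selection}

A \emph{criterion} $\phi$ consists of measurable functions $\phi_K(z)\ge0$, $K=1,\dots,N$, with $\sum_K\phi_K\le1$. Here $\phi_K(z)$ is the probability of returning order $K$, and any remaining probability counts as failure. The success rate at order $S$, and its mean over an interval $I$ of orders, are
\[
s(\phi,S)=E_S\,\phi_S,\qquad \bar s(\phi,I)=\frac1{|I|}\sum_{S\in I}s(\phi,S).
\]
We write $\bar s(\phi)$ when $I=\{1,\dots,N\}$.

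Suppose that $P$ has a density with respect to $P_0$. The Bayes factor $L_K=dP_K/dP_0$ depends only on $z_1,\dots,z_K$, and $(L_K)$ is a martingale under $P_0$ with $L_0=1$. In the Gaussian model with prior $\Pi$ on $\beta$,
\begin{equation}\label{evid}
L_K=\int\exp\Big[\sum_{k\le K}(\beta_kz_k-\beta_k^2/2)\Big]\,d\Pi(\beta).
\end{equation}
Every criterion satisfies
\begin{equation}\label{ceiling}
\bar s(\phi)=\frac1N E_0\sum_K\phi_KL_K\ \le\ \frac1N E_0\max_{1\le K\le N}L_K\ =:\ s_N^* .
\end{equation}
Equality holds for the \emph{maximum-evidence criterion}, which returns the first maximiser of $L_K$. This criterion requires knowledge of $P$.

\section{Resampling the noise space}\label{sec:noise}

For a function $X(z)$, let $\av{X}{K}$ be the function of $z_1,\dots,z_K$ obtained by integrating the remaining coordinates against $q$. Then
\begin{equation}\label{tower}
E_SX=E_P\av{X}{S},\qquad \av{\av{X}{K}}{S}=\av{X}{S}\quad(S\le K).
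\end{equation}
Define the \emph{score} of a criterion at order $K$ by
\[
r_K=\av{\phi_K}{K}\in[0,1].
\]
This is the probability that the criterion returns $K$ after the noise space of order $K$ has been filled with fresh noise. It can be computed from the data and $q$ alone. By (\ref{tower}), $E_Pr_K=s(\phi,K)$.

For $K\le S$ we have $E_Sr_K=E_Pr_K$, while for $K>S$ we have $E_Sr_K=E_S\phi_K$. The total score $R=\sum_{K=1}^Nr_K$ therefore satisfies
\begin{equation}\label{unbiased}
E_SR=\sum_{K\le S}s(\phi,K)+E_S\sum_{K>S}\phi_K .
\end{equation}
The last term is the probability of overfitting. One data set thus estimates the area under the success curve up to the unknown true order, with a bias between 0 and 1.

We need a weighted form of this observation. Let $0\le f_S\le\dots\le f_N$, where $f_K$ depends only on $z_1,\dots,z_K$. Then $\av{f_Kr_K}{S}=\av{f_K\phi_K}{S}$ for $K\ge S$, and $\sum_K\phi_K\le1$ gives
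\begin{equation}\label{key}
\Big\langle\sum_{K\ge S}f_Kr_K\Big\rangle_S\le\av{f_N}{S}.
\end{equation}
In particular, take $f_K=\exp(\eta\sum_{S\le j\le K}r_j)$ with $0<\eta<1$, and put $f_{S-1}=1$. Since $f_K-f_{K-1}\le\eta r_Kf_K$, Eq.~(\ref{key}) yields $\av{f_N}{S}\le1+\eta\av{f_N}{S}$. As $f_N$ is bounded,
\begin{equation}\label{khas}
\Big\langle\exp\Big(\eta\sum_{K\ge S}r_K\Big)\Big\rangle_S\le\frac1{1-\eta}.
\end{equation}
This last step is a discrete form of Khas'minskii's lemma \cite{khas}.

\section{The pooled information criterion}\label{sec:pool}

\subsection{Construction and oracle inequality}

Let $\phi^i$ be finitely or countably many criteria, with scores $r^i_K$ and weights $\pi_i>0$ summing to one. Fix $\eta>0$ and $\gamma\ge0$. Starting from $u^i_0=\pi_i$, define
\begin{equation}\label{rec}
U_K=\sum_iu^i_K,\qquad v^i_K=u^i_K+\gamma\pi_iU_K,\qquad
u^i_K=u^i_{K-1}+v^i_{K-1}\big(e^{\eta r^i_K}-1\big).
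\end{equation}
The \emph{pooled criterion} is
\[
\pool=\sum_i\frac{u^i_N}{U_N}\,\phi^i .
\]
For $\gamma=0$ it follows criterion $i$ with probability proportional to $\pi_ie^{\eta R^i}$, which is exponential weighting \cite{littlestone}. The term in $\gamma$ adapts the weight sharing of \cite{herbster} so that weight moves only when a score is earned. This prevents a long noise space from erasing what was learned on the signal.

All quantities in (\ref{rec}) are bounded, nondecreasing in $K$, and functions of $z_1,\dots,z_K$. Moreover,
\begin{equation}\label{grow}
v^i_{K-1}e^{\eta r^i_K}=u^i_K+\gamma\pi_iU_{K-1}\le v^i_K .
\end{equation}
Put $\bar r_K=\sum_iu^i_Kr^i_K/U_K$. We compare $\bar r_K$ first with the success of the pool and then with the individual scores.

By (\ref{grow}), $u^i_K-u^i_{K-1}\le\eta r^i_Kv^i_K$. Sum this over $K>S$ and over $i$, and use (\ref{key}) with $f_K=v^i_K$. This gives
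\[
\av{U_N}{S}-U_S\le\eta(1+\gamma)\av{U_N}{S},
\]
so that $\av{U_S/U_N}{S}\ge1-\eta(1+\gamma)$ by Jensen's inequality. The function $\psi=\sum_i(u^i_S/U_S)\phi^i_S$ lies in $[0,1]$ and has $\av{\psi}{S}=\bar r_S$. Since $u^i_N\ge u^i_S$,
\begin{equation}\label{psi}
\pool_S\ge\psi\,U_S/U_N\ge\psi-(1-U_S/U_N),
\end{equation}
and hence
\begin{equation}\label{look}
\av{\pool_S}{S}\ge\bar r_S-\eta(1+\gamma).
\end{equation}

For the second comparison, let $p_i=v^i_{K-1}/[(1+\gamma)U_{K-1}]$, which sum to one, and let $X(t)=\sum_ip_ie^{tr^i_K}$. Bernoulli's inequality gives
\[
U_K/U_{K-1}=1+(1+\gamma)(X(\eta)-1)\le X(\eta)^{1+\gamma}.
\]
The function $\log X$ is convex and vanishes at zero, so
\[
\log X(\eta)\le\eta\,\frac{X'(\eta)}{X(\eta)}=\eta\sum_i\tilde p_ir^i_K,\qquad
\tilde p_i=\frac{u^i_K+\gamma\pi_iU_{K-1}}{U_K+\gamma U_{K-1}} .
\]
The numbers $(1+\gamma)\tilde p_i-u^i_K/U_K$ are nonnegative and sum to $\gamma$. Therefore
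\begin{equation}\label{hedge}
\log(U_K/U_{K-1})\le\eta(\bar r_K+\gamma).
\end{equation}
Let $I=\{A+1,\dots,B\}$. Iterating (\ref{grow}) gives
\[
v^i_A\exp\Big(\eta\sum_{K\in I}r^i_K\Big)\le v^i_B\le(1+\gamma)U_B .
\]
We have $v^i_A\ge\gamma\pi_iU_A$ in general, and $v^i_0=(1+\gamma)\pi_iU_0$. Put $c_I=1$ if $A=0$ and $c_I=1+1/\gamma$ otherwise. With (\ref{hedge}) we obtain, for every $z$,
\[
\sum_{K\in I}r^i_K\le\frac{\log(c_I/\pi_i)}{\eta}+\sum_{K\in I}(\bar r_K+\gamma).
\]
Inserting (\ref{look}) and taking $E_P$ proves the main result.

\begin{theorem}\label{th:main}
Let the noise density be known. For every signal law, every criterion $\phi^i$ in the pool and every interval $I$ of orders,
\begin{equation}\label{main}
\bar s(\pool,I)\ge\bar s(\phi^i,I)-\eta(1+\gamma)-\gamma-\frac{\log(c_I/\pi_i)}{\eta|I|}.
\end{equation}
In particular, for $M\ge2$ equally weighted criteria, $\gamma=0$ and $\eta=\sqrt{(\log M)/N}$,
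\begin{equation}\label{global}
\bar s(\pool)\ge\max_i\bar s(\phi^i)-2\sqrt{\frac{\log M}{N}} .
\end{equation}
With $\gamma=1/w$ and $\eta=\sqrt{\log(M(w+1))/w}$ instead, all intervals with $|I|\ge w$ satisfy
\begin{equation}\label{local}
\bar s(\pool,I)\ge\max_i\bar s(\phi^i,I)-2\sqrt{\frac{\log(M(w+1))}{w}}-\frac2w .
\end{equation}
\end{theorem}

The loss in (\ref{local}) does not depend on $N$, and the best criterion may differ from one interval to another.

For very weak signals all success rates may be smaller than the loss in (\ref{global}), and a relative bound is more useful. Take $\gamma=0$, $\eta\le\frac12$ and $Y=U_N/U_S$. This $Y$ is a weighted mean of the quantities $\exp(\eta\sum_{K>S}r^i_K)$, with weights $u^i_S/U_S$. Jensen's inequality and (\ref{khas}) therefore give $\av{Y^{1/(2\eta)}}{S}\le2$. By H\"older's inequality and (\ref{psi}),
\[
\bar r_S^{\,1+2\eta}\le\av{\psi/Y}{S}\,\av{\psi Y^{1/(2\eta)}}{S}^{2\eta}\le4^\eta\av{\pool_S}{S}.
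\]
Using this in place of (\ref{look}), and then convexity, we find
\begin{equation}\label{rel}
\bar s(\pool)\ge4^{-\eta}\Big(\bar s(\phi^i)-\frac{\log(1/\pi_i)}{\eta N}\Big)_+^{1+2\eta}.
\end{equation}
With equal weights and $\eta=1/\log^2N$, the pool thus achieves a fraction $1-o(1)$ of the best mean success rate whenever that rate is of larger order than $(\log M)(\log^2N)/N$. Blind guessing achieves $1/N$.

\subsection{A lower bound}

We work in the Gaussian model. Given $M\ge2$ and an interval $I$ of length $w\ge2$, put
\[
d=\min(\lfloor\log_2M\rfloor,\lfloor w/2\rfloor),\qquad g=\lfloor w/(2d)\rfloor\ge w/(4d),\qquad \epsilon=1/(4\sqrt g).
\]
Split the first $2dg$ members of $I$ into consecutive pairs, and the pairs into $d$ groups of $g$. For $\omega\in\{\pm1\}^d$, let $\beta^\omega$ equal $\epsilon\omega_j$ at the second member of each pair in group $j$, and a large constant $a$ at every other position.

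The criterion $\phi^\omega$ finds the last $k$ with $z_k>a/2$. It returns $k+1$ if $k$ begins a pair in group $j$ and $\omega_jz_{k+1}>0$, and it returns $k$ otherwise. Under $\beta^\omega$, as $a\to\infty$, its success rate tends to one at the unpaired orders of $I$. Its two success rates on a pair have a sum tending to $1+\kappa$, where $\kappa=\Phi(\epsilon)-\frac12\ge0.39\epsilon$ and $\Phi$ is the standard normal distribution function.

Now take any criterion $\phi$ and a pair $(k-1,k)$ in group $j$. Then
\[
s(\phi,k-1)+s(\phi,k)\le1+E_k\phi_k-E_{k-1}\phi_k .
\]
Fix all signs except $\omega_j$. Let $f_\pm$ be the joint density of the coordinates other than $z_k$ when $\omega_j=\pm1$; it is the same under $P_{k-1}$ and $P_k$. Let $\varphi$ and $\varphi_\pm$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\pm\epsilon,1)$. With bars for half-sums and tildes for half-differences, the mean of $E_k\phi_k-E_{k-1}\phi_k$ over $\omega_j$ is
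\[
\int\phi_k\big[\bar f(\bar\varphi-\varphi)+\tilde f\tilde\varphi\big]
\le\TV(\bar\varphi,\varphi)+\tfrac12\TV(f_+,f_-)\,\TV(\varphi_+,\varphi_-),
\]
because both terms in the bracket integrate to zero. Here $\TV(\varphi_+,\varphi_-)=2\kappa$ and $\TV(f_+,f_-)\le2\Phi(\epsilon\sqrt g)-1<0.2$. Bounding total variation by the chi-squared divergence, and using $\epsilon\le\frac14$,
\[
\TV(\bar\varphi,\varphi)\le\tfrac12\sqrt{\cosh\epsilon^2-1}\le0.09\epsilon .
\]
These bounds do not depend on $a$, and $0.8\kappa-0.09\epsilon\ge0.22\epsilon$. For large $a$, and on average over $\omega$, the criterion $\phi$ thus falls short of $\phi^\omega$ by a total of at least $dg\epsilon/5$ on $I$. Dividing by $w$ gives the following.

\begin{theorem}\label{th:lower}
In the Gaussian model, let $M\ge2$ and $|I|=w\ge2$. There is a list of at most $M$ criteria such that, for every criterion $\phi$, some fixed $\beta$ with no zero coordinate has
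\[
\max_i\bar s(\phi^i,I)-\bar s(\phi,I)\ge\frac1{40}\sqrt{\frac{\min(\lfloor\log_2M\rfloor,\lfloor w/2\rfloor)}{w}} .
\]
\end{theorem}

The case $w=N$ shows that (\ref{global}) is optimal up to a constant for $M\le2^{N/2}$. The case $w=2$ rules out a vanishing loss at each individual order, uniformly over fixed signals.

\section{Misspecified noise space}\label{sec:mis}

Akaike \cite{akaike78}, followed in \cite{dke}, represents misspecification by small random coefficients in the noise space. Then $q$ is unknown, as it also is when the experimental uncertainties have an unknown common scale.

Suppose that $q$ belongs to a known family $\mathcal Q$ of $J$ densities, and that the true order is at most $N-m$, where $1\le m<N$. For $M$ criteria $\phi^i$, put
\[
\Lambda=\log(MJN),\quad w=\lceil\sqrt m\,\rceil,\quad \eta=\sqrt{\Lambda/w},\quad \zeta=\sqrt{2w\Lambda/m},\quad x=\Lambda^{1/2}m^{-1/4}.
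\]
We shall bound the loss by $7x$, so we may assume $x\le1/7$. The \emph{blocks} are those intervals $\{1,\dots,w\}$, $\{w+1,\dots,2w\},\dots$ which lie in $\{1,\dots,N-m\}$.

Let $\hat q$ maximise over $\mathcal Q$ the likelihood of the last $m$ coordinates, and write $H^2(q,q')=1-\int\sqrt{qq'}$. Markov's inequality for the square root of the likelihood ratio shows that $\hat q=q'$ has probability at most $e^{-mH^2(q,q')}$. Hence $H^2(q,\hat q)\le\Lambda/m$ with probability at least $1-1/N$, and then
\[
\TV(q^{\otimes w},\hat q^{\otimes w})\le\sqrt{1-(1-H^2)^{2w}}\le\zeta .
\]
We condition on the last $m$ coordinates and assume that this event holds.

The estimate $\hat q$ is accurate enough to resample one block, but not the whole noise space. We deal with the remaining coordinates by enlarging the list. For a block $I$ ending at $B$ and a pair $\alpha=(i,q')$ with $q'\in\mathcal Q$, let $\psi^\alpha_K$ be $\phi^i_K$ with $z_{B+1},\dots,z_N$ integrated against $q'$ if $K\in I$, and zero otherwise. This is a criterion. Its true score $\rho^\alpha_K=\av{\psi^\alpha_K}{K}$ involves integration over fewer than $w$ coordinates, and it equals $r^i_K$ on $I$ when $q'=q$. Compute that integral with $\hat q$ in place of $q$, subtract $\zeta$, and take the positive part. The result $\hat r^\alpha_K$ satisfies
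\begin{equation}\label{sandwich}
\rho^\alpha_K-2\zeta\le\hat r^\alpha_K\le\rho^\alpha_K .
\end{equation}
Let $R^\alpha_K=\sum_{j\in I,\,j\le K}\hat r^\alpha_j$, and call the block \emph{active} if $\max_\alpha R^\alpha_B\ge4\Lambda$. The criterion $\phi^{\mathrm{mis}}$ goes to the last active block, if there is one. There it draws $\alpha$ with probability proportional to $\exp(\eta R^\alpha_B)$ and applies $\psi^\alpha$.

Let the true order $S$ lie in $I$. Apply Markov's inequality to (\ref{khas}) with parameter $\frac12$, and use (\ref{sandwich}). Given $z_1,\dots,z_S$, the probability that some later block is active is then at most $2NMJe^{-2\Lambda}\le2/N$. Within $I$, put
\[
U_K=\sum_\alpha e^{\eta R^\alpha_K},\qquad \bar r_K=\sum_\alpha\hat r^\alpha_K\,e^{\eta R^\alpha_K}/U_K .
\]
Eqs.~(\ref{khas}) and (\ref{sandwich}) also give $\av{U_B/U_S}{S}\le1/(1-\eta)$. If $\max_\alpha R^\alpha_S\ge4\Lambda$, then $I$ is active whatever follows, and the argument of (\ref{psi}) gives
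\[
\av{\phi^{\mathrm{mis}}_S}{S}\ge\bar r_S-\eta-2/N .
\]
For a given $z$, let $S_0$ be the first such order in $I$. Then $U_{S_0-1}\le MJe^{4\eta\Lambda}$, so (\ref{hedge}) with $\gamma=0$ yields
\[
\sum_{S=S_0}^B\bar r_S\ge\frac1\eta\log\frac{U_B}{U_{S_0-1}}\ge\max_\alpha R^\alpha_B-4\Lambda-\frac\Lambda\eta .
\]
If there is no such order, the last expression is negative and still bounds the empty sum from below.

Now take $\alpha=(i,q)$, use (\ref{sandwich}), and apply $E_P$. Including the exceptional event for $\hat q$, the mean loss on $I$ is at most $2\zeta+2\eta+4\Lambda/w+3/N$. Since $\zeta\le2x$, $\eta\le x$, $\Lambda/w\le x^2$ and $1/N\le x^4/\log^22$, this is at most $7x$. Finally, replacing $q$ by $q'$ changes every success rate by at most $\TV(q^{\otimes N},q'^{\otimes N})$. We have proved the following.

\begin{theorem}\label{th:mis}
For every signal law, every $q\in\mathcal Q$ and every block $I\subset\{1,\dots,N-m\}$,
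\[
\bar s(\phi^{\mathrm{mis}},I)\ge\max_i\bar s(\phi^i,I)-\frac{7\sqrt{\log(MJN)}}{m^{1/4}} .
\]
If instead $\TV(q^{\otimes N},q'^{\otimes N})\le\epsilon$ for some $q'\in\mathcal Q$, the loss increases by at most $2\epsilon$.
\end{theorem}

For centred Gaussian noise of unknown variance $v$ with $|\log v|\le N$, a grid of spacing $1/N$ in $\log v$ gives $J=2N^2+1$ and, by Pinsker's inequality, $\epsilon\le N^{-1/2}$. For fixed $M$ the loss then vanishes once $m/\log^2N\to\infty$.

The noise coefficients may also be independent draws from an unknown law on a fixed bounded interval, added to standard Gaussian errors. The resulting mixtures have $L^1$ covering numbers $\exp O(\log^2(1/t))$ at radius $t$ \cite{ghosal}. Taking $t=N^{-2}$ shows that $m/\log^4N\to\infty$ suffices.

\section{Priors and success rates}\label{sec:prior}

The pooled criterion is not defined through an evidence, but there is a prior with the same guarantee. In the Gaussian model, let $\mathcal B$ be a compact set of vectors with no zero coordinate. Consider the payoff
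\[
\int_{\mathcal B}\big[\max_i\bar s(\phi^i)-\bar s(\phi)\big]\,d\Pi(\beta),
\]
with the success rates evaluated at $\beta$. Criteria form a convex weak-$*$ compact subset of $(L^\infty)^N$, and priors on $\mathcal B$ form a convex weakly compact set. The payoff is affine and continuous in each argument. The minimax theorem \cite{sion} gives a saddle point $(\phi^*,\Pi^*)$, whose value is at most $2\sqrt{(\log M)/N}$ by (\ref{global}).

By (\ref{ceiling}), $\phi^*$ almost surely selects a maximiser of the evidence (\ref{evid}) for $\Pi^*$. Ties have probability zero: for $K<K'$, the function $L_{K'}-L_K$ is real analytic and has a positive second derivative in $z_{K'}$.

\begin{corollary}\label{cor:prior}
In the Gaussian model, for each $N$, each list of $M\ge2$ criteria and each compact $\mathcal B\subset(\R\setminus\{0\})^N$, some prior on $\mathcal B$ has a maximum-evidence criterion which satisfies (\ref{global}) at every $\beta\in\mathcal B$.
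\end{corollary}

To obtain explicit priors we bound the cost of using a wrong one. Let $P$ be the true signal law and $P'$ a working one, both with strictly positive densities relative to $P_0$. Denote their Bayes factors by $L_K$ and $L'_K$, and the first maximisers over $1\le K\le N$ by $\tau$ and $\tau'$. The success lost by using $\tau'$, summed over all orders, is $E_0(L_\tau-L_{\tau'})$. Put
\[
\rho_K=\frac{L_K}{L'_K},\qquad \ell_K=\frac{L_K}{L_{K-1}},\qquad \ell'_K=\frac{L'_K}{L'_{K-1}},\qquad t_K=E_0\big[L_{K-1}(\ell'_K-\ell_K)_+\big].
\]
Here $t_K$ is the $P$-mean of the total variation distance between the two predictive laws of $z_K$. Let $D=E_P\log\rho_N$ be the Kullback--Leibler divergence. Pinsker's inequality, the Cauchy--Schwarz inequality and the chain rule give $\sum_Kt_K\le\sqrt{ND/2}$.

Suppose first that $\tau'>\tau$. Since $L'_{\tau'}\ge L'_\tau$,
\[
L_\tau-L_{\tau'}\le L'_\tau(\rho_\tau-\rho_{\tau'})\le\sum_{K=2}^N\Big(\max_{1\le j<K}L'_j\Big)(\rho_{K-1}-\rho_K)_+\,1\{\tau'\ge K\}.
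\]
Doob's maximal inequality gives $\av{1\{\tau'\ge K\}}{K}\le L'_K/\max_{1\le j<K}L'_j$. This case therefore contributes at most
\[
\sum_KE_0\big[L'_K(\rho_{K-1}-\rho_K)_+\big]=\sum_Kt_K .
\]

Suppose next that $\tau'<\tau$. Let $\sigma(K)$ be the first maximiser of $L'$ on $\{1,\dots,K\}$, and let $Y_K=\max_{\sigma(K)\le j\le K}L_j$. Whenever $\sigma(K)<K$ we have $Y_K=\max(Y_{K-1},L_K)$. Hence
\[
L_\tau-L_{\tau'}=\sum_{K>\tau'}(Y_K-Y_{K-1})\le\sum_{K:\,\sigma(K)<K}L_K\log\frac{Y_K}{Y_{K-1}} .
\]
The last sum is always nonnegative, and its $P_0$-mean is the $P$-mean of $\sum_{K:\,\sigma(K)<K}\log(Y_K/Y_{K-1})$. On a maximal run of orders with the same value $\sigma(K)=\sigma$, this sum telescopes to $\log(L_j/L_\sigma)$ for some $j$ in the run. Because $L'_j\le L'_\sigma$,
\[
\log\frac{L_j}{L_\sigma}\le\log\frac{\rho_j}{\rho_\sigma}\le\sum_{\sigma<K\le j}\log_+\frac{\ell_K}{\ell'_K}.
\]
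The runs are disjoint, and $\log_+y\le(y-1)_+$. The second case thus contributes at most
\[
\sum_KE_P\log_+\frac{\ell_K}{\ell'_K}=D+\sum_KE_P\log_+\frac{\ell'_K}{\ell_K}\le D+\sum_Kt_K .
\]
Adding the two cases gives the bound we need.

\begin{theorem}\label{th:kl}
Let the noise density be known, let $P$ and $P'$ have positive densities relative to $P_0$, and let $D=E_P\log(dP/dP')$. When the signal law is $P$, the maximum-evidence criterion $\phi'$ for $P'$ satisfies
\[
\bar s(\phi')\ge s_N^*-\sqrt{2D/N}-D/N .
\]
\end{theorem}

\section{Results in the Gaussian model}\label{sec:res}

\subsection{All constant penalties}

Let $\phi^\lambda$ minimise $\chi_K^2+\lambda K$, so that $\lambda=2$ is the \AIC\ and $\lambda=\log N$ the \BIC. Let $C_n$ be the continuous distribution function of $\max_{j\le n}j^{-1}\sum_{k\le j}\varepsilon_k^2$, with $C_0=1$. The score is then explicit:
\[
r_K^\lambda=1\{\chi_K^2+\lambda K<\chi_j^2+\lambda j\ \text{for all }1\le j<K\}\;C_{N-K}(\lambda).
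\]
Form a grid from 0 and the $l/N$-quantiles of $C_n$ for $1\le l,n<N$. It has at most $N^2$ points. Rounding $\lambda$ down to the grid cannot decrease the indicator, and it decreases $C_{N-K}$ by at most $1/N$. We apply (\ref{global}) to the grid.

\begin{corollary}
In the Gaussian model with $N\ge2$, one criterion $\phi$ satisfies, for every $\beta\in\R^N$,
\[
\bar s(\phi)\ge\sup_{\lambda\ge0}\bar s(\phi^\lambda)-\sqrt{\frac{8\log N}{N}}-\frac1N .
\]
\end{corollary}

\subsection{Stationary signals}

The coefficients simulated in \cite{dke} are independent and identically distributed. More generally, let $(\beta_k)$ be strictly stationary with finite variance. We can then compete with all criteria at once, and order by order.

Consider the priors which draw consecutive blocks of $l$ coefficients independently from a law $G$ on $\R^l$. Allow every $l$, and every finitely supported $G$ with rational weights and nonzero rational coordinates. Enumerate these priors as $\Pi^1,\Pi^2,\dots$, call their maximum-evidence criteria $\phi^i$, and put
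\begin{equation}\label{univ}
\Pi=\sum_i2^{-i}\Pi^i .
\end{equation}
Mixtures of this kind, and the entropy calculation which follows, are standard in universal coding \cite{ryabko}.

The differential entropy $h_n$ of $(z_1,\dots,z_n)$ under $P$ is finite, subadditive and at least $\frac n2\log2\pi e$. Hence $h_n/n$ converges to its finite infimum $h$. Given $\epsilon>0$, choose $l$ with $(h_l+1)/l\le h+\epsilon$. Choose $G$ which can be coupled with $(\beta_1,\dots,\beta_l)$ at mean squared distance at most 2. By convexity, the divergence for one block of data is then at most 1. For the corresponding $\Pi^i$ and $N=nl$, stationarity gives $D\le n(h_l+1)-h_N\le N\epsilon$. Since $D$ is nondecreasing in $N$, for every $N$ we have
\begin{equation}\label{red}
D\le(N+l)\epsilon .
\end{equation}
Passing from $\Pi^i$ to $\Pi$ adds at most $i\log2$. Thus $D=o(N)$ for $\Pi$, and Theorem~\ref{th:kl} applies.

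Next write $s^i_N(S)$ for the success rate of $\phi^i$. Success means that $\log L_S$ exceeds all earlier values and is not exceeded by later ones. Each increment of $\log L_K$ depends only on coordinates in its own block. Deleting the last coordinate, or the first block, therefore only removes conditions. By stationarity,
\[
s^i_{N+1}(S)\le s^i_N(S),\qquad s^i_{N+l}(S+l)\le s^i_N(S).
\]
Within each residue class of $S$ modulo $l$, the rate $s^i_N(S)$ thus decreases to a limit as $S$ and $N-S$ grow. Let $c^i$ be the mean of these $l$ limits. Then $\bar s(\phi^i)\to c^i$, and $\bar s(\phi^i,I)\ge c^i-l/|I|$ for every $I$. By (\ref{ceiling}), every $c^i$ is at most $\liminf s_N^*$. By (\ref{red}) and Theorem~\ref{th:kl}, some $c^i$ is at least $\limsup s_N^*-\sqrt{2\epsilon}-\epsilon$. Hence $s_N^*$ converges to $s^*=\sup_ic^i$.

Now pool the $\phi^i$ with $\pi_i=2^{-i}$ and $\eta=\gamma=w^{-1/2}$. By (\ref{main}), every interval of length $w$ satisfies
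\begin{equation}\label{win}
\bar s(\pool,I)\ge c^i-\frac lw-\frac{3+\log[2^i(1+\sqrt w)]}{\sqrt w}.
\end{equation}
Draw $t$ uniformly from $\{0,\dots,w-1\}$. Delete the first $t$ coordinates, append $t$ fresh noise coordinates, apply $\pool$, and add $t$ to its answer. Call this criterion $\phi^{\mathrm{shift}}$. By stationarity, its success rate at any $S\ge w$ equals the mean success rate of $\pool$ over $\{S-w+1,\dots,S\}$, so it obeys the bound (\ref{win}). We collect these conclusions.

\begin{theorem}\label{th:stat}
In the Gaussian model, let the coefficients be strictly stationary with finite variance. Then the optimal mean success rate $s_N^*$ has a limit $s^*$, and the mean success rate of the maximum-evidence criterion for the prior (\ref{univ}) tends to $s^*$. For any integers $w=w_N\le N$ tending to infinity,
\[
\liminf_{N\to\infty}\ \min_{w_N\le S\le N}s(\phi^{\mathrm{shift}},S)\ge s^* .
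\]
Neither the prior nor $\phi^{\mathrm{shift}}$ depends on the law of the coefficients.
\end{theorem}

For independent, identically distributed coefficients, $s^*$ follows from a classical random-walk calculation, as in \cite{hinkley,shibata}. Let $p$ be the density of $\beta_1+\varepsilon_1$ and let $W_j=\sum_{k\le j}\log(p/\varphi)(z_k)$. Then
\[
s^*=P(W_j>0\text{ for all }j)\;P_0(W_j\le0\text{ for all }j).
\]
The Sparre Andersen--Spitzer identity \cite[Sec.~XII.7]{feller} states that a random walk stays in $A$ at all times $j\ge1$ with probability $\exp[-\sum_j\Pr(W_j\notin A)/j]$, for $A=(0,\infty)$ or $A=(-\infty,0]$. Therefore
\begin{equation}\label{spitzer}
s^*=\exp\Big(-\sum_{j\ge1}\frac{\Omega_j}{j}\Big),\qquad \Omega_j=1-\TV(p^{\otimes j},\varphi^{\otimes j}).
\end{equation}

In the scenarios of \cite{dke}, $p$ is the density of $\mathcal N(a,1+b^2)$ with $a\ne0$. A criterion which uses only the radii $F_K^2$ and $\chi_K^2$ cannot distinguish $p$ from its symmetrisation. Symmetrising decreases no $\Omega_j$, and it strictly increases $\Omega_1$ because the set $\{p>\varphi\}$ is not symmetric. The mean success rate of every radial criterion therefore stays strictly below $s^*$ in the limit.

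For their strong signal, $a=5$ and $b=1$, thresholding the sample mean gives $\Omega_j\le2\Phi(-5\sqrt j/(1+\sqrt2))$. The sum in (\ref{spitzer}) is then below $0.0405$, so $s^*>0.96$. For comparison, they report about $0.90$ at $N=32$ for both their criterion and the \BIC.

\section{Discussion and conclusions}\label{sec:dis}

The oracle inequality rests on two properties of the noise space. Resampling it below the true order produces exact test problems whose answers are known. Resampling it above the true order does little harm, because a criterion can return only one answer. Together they make the success curve estimable, as in (\ref{unbiased}), and allow criteria to be weighted by it. The choice between the \AIC, the \BIC\ and any other competitor can therefore be left to the data, even when none of them succeeds with probability close to one.

Some limitations should be kept in mind. For fixed signals the guarantee is an average over orders, and for a nonorthogonal basis the signals being averaged are projections of one vector. The bounds need many candidate orders: at $N=32$ and $M=3$ the loss in (\ref{global}) is about $0.37$, and we have not studied small samples by simulation. The prior of Corollary~\ref{cor:prior} is not explicit and depends on $N$ and on the list. We do not know whether the exponent $1/4$ in Theorem~\ref{th:mis} is optimal. Finally, Eq.~(\ref{key}) uses the fact that the models form a chain, and we make no claim for selection among all subsets.

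\end{document}
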